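# Limits of Compressing Feature Selective Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feature selective support vector machine learns a linear classifier together with a weight for each of its $m$ features. We ask how many bits about its $n$ examples a polynomial time compressor must pass to a computationally unbounded solver when the optimal solution is sparse. Let $n=m$, let the input numbers have $O(\log m)$ bits, and fix $0\le\eta<1/3$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, approximation factor $m^\eta$ cannot be achieved with $m^{2-3\eta-\varepsilon}$ bits, even for $m^\varepsilon$-sparse optima. This holds for randomized, data dependent and interactive compression. Conversely, for $l$-sparse optima, $B$-bit inputs and every $\alpha\ge2$, we give a randomized interactive scheme with factor $\alpha$ that passes $O((nm/\alpha^3+n+m)(lB)^8)$ bits. Its solver needs exponential time. Thus, under the complexity assumption, the exponent $2-3\eta$ is optimal for interactive schemes.

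## 1 Introduction

**Set up.** Let $\Phi\in\mathbb R^{n\times m}$ have rows $\Phi_i$ with labels $y_i\in\{-1,1\}$, and let
$$L(v)=\frac1n\sum_{i=1}^n\max\{0,1-y_i\langle\Phi_i,v\rangle\}.$$
For $c_1,c_2>0$, the feature selective support vector machine of Giesen, Laue and Müller [12] is the problem
$$\min_{\mu\in[0,1]^m,\ w\in\mathbb R^m}\ L(v)+c_2\|w\|_2^2+c_1\|\mu\|_1,\qquad v_j=\mu_jw_j .$$
For fixed $v$ the best weights are $\mu_j=\min\{1,(2c_2v_j^2/c_1)^{1/3}\}$. Hence, with $\lambda=\frac32(2c_1^2c_2)^{1/3}$, the problem is to minimize
$$F(v)=L(v)+\sum_{j=1}^m\psi(v_j),\qquad \psi(x)=\begin{cases}\lambda|x|^{2/3}&\text{if }x^2\le c_1/(2c_2),\\ c_1+c_2x^2&\text{otherwise.}\end{cases}$$
We denote the minimum by OPT. At an optimum, $v$, $w$ and $\mu$ have the same support. The penalty satisfies
$$\max\{\lambda|x|^{2/3},c_2x^2\}\le\psi(x)\le\lambda|x|^{2/3}+c_2x^2.\tag{1}$$

**Contributions.** The proposal of [12] is to shorten every example to about $l\log m$ numbers when the optimum is $l$-sparse, to solve the smaller problem, and to expand its solution. Feature selection is offered there as the source of sparsity. We determine what any scheme of this kind can achieve for the feature selective machine on square instances.

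Our main result is a lower bound, Theorem 12. Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and consider instances with $n=m$ and $m^\varepsilon$-sparse optima. Up to factors $m^{O(\varepsilon)}$, a polynomial time compressor that keeps $\ell$ bits per example loses a factor $(m/\ell)^{1/3}$ in the worst case. In particular, $(n+m)\,\mathrm{poly}(l,\log m)$ bits do not give any factor $m^\eta$ with $\eta<1/3$, while $O(m^{1/3})$ can be reached without a solver. Some complexity assumption is needed, since for $\mathrm P=\mathrm{NP}$ the compressor could solve the problem itself.

Theorem 4 matches this bound up to factors polynomial in the sparsity and the bit length. The matching scheme is interactive and its solver is not efficient. Its purpose is to show that the lower bound cannot be raised.

**Related work.** Zhang et al. [22] and Tai et al. [21] recover solutions of convex classification problems from random projections. Mai et al. [19] prove lower bounds for oblivious linear sketches in sparse regression. Such bounds do not apply to a compressor that inspects the data. Amaldi and Kann [1] and Chen et al. [3] show that sparse and concave-penalized problems are hard to approximate. These results do not apply once an unbounded solver is available.

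The closest work is on instance compression. Building on Fortnow and Santhanam [11], Dell and van Melkebeek [7] introduced the conversation model that we use, and proved tight polynomial bounds for exact decision problems. Drucker [8] treated one-shot compression with two-sided error, and Dell [6] simplified his proof. Lemma 11 adapts their argument to interaction. Lokshtanov et al. [18] introduced lossy kernels, and Fomin et al. [10] studied lossy protocols for hitting set problems. We know of no earlier result that determines the trade-off between size and polynomial approximation factors for a sparse learning problem.

Our tables are a Sherali–Adams system [20]. Small consistent lists are also used by Barto and Kozik [2], and sparse tables of measurements give nearly optimal polynomial gaps for lattice problems in [23]. The main new step in our lower bound is the packing in Section 5. The upper bound uses outlier removal as in Dunagan and Vempala [9], and violated constraints in the spirit of Clarkson [5]. Lemma 2 is an algorithmic relative of counting and covering bounds from sparsification [15, 17].

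## 2 Compression

An instance has *bit length* $B$ if $nm\le2^B$, the entries of $\Phi$ are integers of absolute value at most $2^B$, and $c_1,c_2$ are ratios of such integers. A common rescaling of the features can be absorbed into $c_2$.

An *$S$-bit scheme* is a conversation between two randomized parties. The *compressor* receives the instance and a sparsity bound $l$, and runs in polynomial time. The *solver* receives no input and has unbounded computing power. The compressor sends $S$ bits, one at a time. Before and after each bit the solver may send a message of polynomial length, free of charge. Finally the compressor outputs a vector $v$.

The scheme has *factor* $\alpha$ if $F(v)\le\alpha\,\mathrm{OPT}$ with probability at least $2/3$ whenever there is an $l$-sparse optimum. The bounds on time and bits hold for all inputs, which can be enforced by aborting. Compressing once, solving and expanding is a special case. Shared random matrices cost nothing, because the solver can supply them.

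Two observations delimit the problem. First, the function
$$F_0(v)=\max\{L(v),\ \lambda\|v\|_1^{2/3},\ c_2\|v\|_2^2\}$$
has convex sublevel sets. By (1) and Hölder's inequality, $F_0\le F\le(m^{1/3}+2)F_0$. So convex programming gives factor $O(m^{1/3})$ with no bits at all.

Second, the reconstruction in [12] confines $w$ to a uniformly random $\ell$-dimensional subspace. Let all examples be the first unit vector with label $1$, let $c_1=1$, and choose $c_2$ so that $\lambda=(10\ell/m)^{1/3}\le1$. Then $\mathrm{OPT}\le\lambda$. By Markov's inequality, with probability at least $9/10$ every $w$ in the subspace has $\|w\|_2^2\ge\lambda^{-3}w_1^2$. Its objective value is then at least $\max\{0,1-v_1\}+|v_1|^{2/3}\ge1$. Hence Theorem 7 of [12] does not hold as stated, and we do not use it. A similar obstacle for the convex problem was noted in [22]. Below we show that a loss of about $(m/\ell)^{1/3}$ is not specific to this reconstruction.

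## 3 Reconstruction

Our scheme outputs the mean of $K$ sparse vectors, which raises the penalty by a factor of about $K^{1/3}$. Only an example whose slack is concentrated on about a $1/K$ fraction of the candidate solutions escapes the averaging. Such an example can be described with about $m/K$ numbers.

We first treat an abstract problem. The compressor holds $a_1,\dots,a_n\in\mathbb Z^d$, and the solver knows a set $\mathcal V\subset\mathbb Z^d$ of candidates. The Euclidean norms of all these vectors, as well as $n$, $d$ and $|\mathcal V|$, are at most $2^b$, where $b\ge1$ is an integer. Put $x^-=\max\{0,-x\}$ and $\mathrm{loss}(v)=\sum_i\langle a_i,v\rangle^-$.

The solver works in phases. A phase starts with the set $W$ of all candidates that have not been deleted, and we let $\nu$ be their number. During the phase $W$ shrinks. Define
$$\Sigma=I+Z^2\sum_{v\in W}vv^T,\qquad Z=2^{2b+3},$$
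and call $v\in W$ an *outlier* if $Z^2v^T\Sigma^{-1}v>40bd/\nu$.

**Lemma 1.** *If outliers are removed one at a time, interleaved with arbitrary other removals, then at most $\nu/4$ outliers are removed in a phase.*

*Proof.* We always have $0\le\ln\det\Sigma\le d\ln(1+Z^22^{3b})\le10bd$. Removing $v$ multiplies $\det\Sigma$ by $1-Z^2v^T\Sigma^{-1}v$. So no removal increases $\ln\det\Sigma$, and removing an outlier decreases it by more than $40bd/\nu$. □

We write $E_W$ for the average over $v\in W$.

**Lemma 2.** *Suppose that $W$ has no outliers, and let $a$ be one of the $a_i$. Suppose the solver knows $\theta\ge1$ and $\rho\in[1/d,1]$ with*
$$E_W\min\{1,|\langle a,v\rangle|/\theta\}\le\rho.\tag{2}$$
*For $s\ge b$, after receiving $O(\rho db^3s)$ bits the solver obtains, with probability at least $1-e^{-s}$, an integer vector $\hat a$ such that $|\langle a-\hat a,v\rangle|\le\theta/4$ for all $v\in W$.*

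*Proof.* Let $\mathcal A$ be the set of integer vectors of norm at most $2^b$ that satisfy (2). The solver maintains $\hat a\in\mathcal A$ and a number $M$ such that $e=a-\hat a$ satisfies $|\langle e,v\rangle|\le M$ on $W$. Initially $\hat a=0$ and $M=2^{2b}$. We show how to halve $M$ as long as $M>\theta/4$.

On $W$ we have $\langle e,v\rangle^2\le4M^2\min\{1,|\langle e,v\rangle|/\theta\}$. The minimum is subadditive and $a,\hat a\in\mathcal A$, so $E_W\langle e,v\rangle^2\le8\rho M^2$. Also $\|e\|_2^2\le2^{2b+2}\le Z^2\rho M^2$. Therefore
$$e^T\Sigma e\le9Z^2\nu\rho M^2.$$

The solver forms a sum $\zeta$ of the $d$ unit vectors and the vectors $Zv$, $v\in W$, with independent random signs. Then $E\zeta\zeta^T=\Sigma$. It sends $\zeta$, receives the $O(b)$-bit integer $\langle a,\zeta\rangle$, and so learns $\langle e,\zeta\rangle$.

For $v\in W$ the variable $\langle e,\zeta\rangle\langle\zeta,\Sigma^{-1}v\rangle$ has mean $\langle e,v\rangle$. The fourth moment of a randomly signed sum is at most three times its squared variance. By Cauchy–Schwarz, the second moment of our variable is thus at most
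$$3(e^T\Sigma e)(v^T\Sigma^{-1}v)=O(\rho dbM^2).$$
Take the median of $O(s)$ means of $O(\rho db)$ independent copies each. Except with probability $e^{-s}/(2b+2)$, this determines $\langle a,v\rangle$ up to $M/4$ for all $v\in W$. The solver replaces $\hat a$ by any member of $\mathcal A$ that agrees with all estimates up to $M/4$. One exists, namely $a$, and the new error is at most $M/2$. At most $2b+2$ halvings are needed. □

**Lemma 3.** *Let $1\le K\le d$, and let $\beta>0$ be known to both parties. There is a conversation with $O((nd/K+d)b^7)$ bits that either aborts or gives the compressor $v_1,\dots,v_K\in\mathcal V$ whose mean has loss at most $1001b\beta$. If some $v^*\in\mathcal V$ has loss at most $\beta$, it aborts with probability at most $1/3$.*

*Proof.* Let $s=Cb$ for a large constant $C$. During a phase both parties know integers $\Delta_i\ge0$, and the solver knows integer vectors $\hat a_i$ with
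$$|\langle a_i-\hat a_i,v\rangle|\le\Delta_i/2\quad\text{for all }v\in W.\tag{3}$$
Each phase starts with $\hat a_i=0$ and $\Delta_i=2^{2b+1}$. Let $g_i(v)$ be $\langle a_i,v\rangle$ clipped to $[-\Delta_i,\Delta_i]$. The parties repeat the following round.

1. The solver deletes every $v\in W$ with $\sum_i(\langle\hat a_i,v\rangle+\Delta_i/2)^->\beta$. It then removes outliers from $W$ until there are none. Outliers are not deleted and return in the next phase. If now $|W|<\nu/2$, a new phase begins.

2. The solver sends independent uniform samples $v_1,\dots,v_K\in W$. If their mean $\bar v$ has loss at most $1001b\beta$, the compressor stops. Otherwise it computes the sample means $p_i$ of $|g_i|$ and $q_i$ of $g_i^-$.

3. If $p_i<4s\Delta_i/K$ for some $i$, the compressor names this $i$. The parties renew $\hat a_i$ by Lemma 2 with $\theta=\Delta_i$ and $\rho=\min\{1,10s/K\}$. They replace $\Delta_i$ by $\lfloor\Delta_i/2\rfloor$.

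4. If there is no such $i$, let $J=\{i:q_i>p_i/2\}$. The compressor draws a uniform pair $(i,\theta)$ with $i\in J$ and $\theta\in\{1,\dots,\Delta_i\}$. It sends $\theta$ and $\rho=\min\{1,3p_i/\theta\}$. By Lemma 2 the solver obtains an approximation $\tilde a$ of $a_i$. It deletes every $v\in W$ with $\langle\tilde a,v\rangle\le-3\theta/4$.

The parties abort if no candidate is left, if a step cannot be carried out, or if a bit budget fixed below is exceeded.

By Chernoff's bound, except with probability $2ne^{-s}$, the sample of a round satisfies
$$E_W|g_i|\le2p_i+2s\Delta_i/K,\qquad q_i\le2E_Wg_i^-+s\Delta_i/K\qquad\text{for all }i.\tag{4}$$
An *error* is a failure of (4) or of a call to Lemma 2. We analyze the conversation up to the first error.

Inequality (4) implies (2) in steps 3 and 4, and in both steps $\rho\ge1/d$. Step 3 preserves (3). For $\Delta_i=1$ this uses that an integer error of at most $1/4$ is zero. By (3), step 1 never deletes $v^*$. By Lemma 1, every completed phase deletes more than a quarter of the remaining candidates, so there are at most $3b$ phases. Step 3 occurs at most $n(2b+2)$ times per phase. Its total cost is therefore $O(ndb^7/K)$.

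Consider an execution of step 4, and put $\Pi=\sum_{i\in J}p_i$ and $\Gamma=\sum_{i\in J}\Delta_i$. By step 1 and (3), every $v\in W$ has $\sum_i(\langle a_i,v\rangle+\Delta_i)^-\le\beta$. Moreover $\langle a_i,v\rangle\ge g_i(v)-(\langle a_i,v\rangle+\Delta_i)^-$. Averaging over the sample gives
$$\mathrm{loss}(\bar v)\le\beta+\sum_i(p_i-2q_i)^-\le\beta+\Pi.$$
Since the compressor did not stop, $\Pi>1000b\beta$.

Let $\phi$ be the fraction of $W$ with $\langle a_i,v\rangle\le-\theta$. These candidates are all deleted. For $i\in J$, (4) and $p_i\ge4s\Delta_i/K$ give $E_Wg_i^-\ge p_i/8$. So over the choice of $(i,\theta)$,
$$E\phi=\frac1\Gamma\sum_{i\in J}E_Wg_i^-\ge\frac{\Pi}{8\Gamma}.$$
As $|W|\ge\nu/2$, the values $\phi$ of one phase sum to at most $2$. Summing over all executions of step 4, we get
$$E\sum\Pi/\Gamma\le48b.\tag{5}$$

Step 4 can delete $v^*$ only if $\theta\le2\langle a_i,v^*\rangle^-$. This has probability at most $2\beta/\Gamma\le\Pi/(500b\Gamma)$. By (5), $v^*$ is deleted with probability less than $1/10$.

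The mean of $\rho$ in step 4 is at most $\Gamma^{-1}\sum_{i\in J}\sum_{\theta\le\Delta_i}3p_i/\theta=O(b\Pi/\Gamma)$. By (5), the expected total cost of step 4 is $O(db^6)$. We set the budget to ten times our bound on the expected total cost, so it is exceeded with probability at most $1/10$.

The number of rounds is then $2^{O(b)}$ times a polynomial in $C$. For large $C$ an error occurs with probability at most $1/10$. Outside these three events the conversation does not abort. □

**Theorem 4.** *For every $\alpha\ge2$ there is a scheme with factor $\alpha$ that uses $O((nm/\alpha^3+n+m)(lB)^8)$ bits on instances of bit length $B$.*

*Proof.* If $\|v\|_\infty\le2^{-2B-1}$, then $L(v)\ge1/2$. Otherwise $F(v)\ge c_22^{-4B-2}$. Hence $2^{-5B-2}\le\mathrm{OPT}\le F(0)=1$. Round an $l$-sparse optimum towards zero to multiples of $1/h$, for a large enough integer $h=2^{O(B)}$. This gives an $l$-sparse grid point with $F\le2\,\mathrm{OPT}$.

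The compressor sends the parameters of the instance. For each power of two $\beta_0\in[2^{-5B-2},4]$ the parties apply Lemma 3 with $d=m+1$, $a_i=(y_i\Phi_i,-1)$ and $\beta=nh\beta_0$. The candidates are the vectors $(hv,h)$, where $v$ is an $l$-sparse grid point with $\sum_j\psi(v_j)\le\beta_0$. The loss of $(hv,h)$ is $nhL(v)$, and we can take $b=O(lB)$.

If a run does not abort, it gives a mean $\bar v$ of $K$ such grid points with $L(\bar v)\le1001b\beta_0$. By (1), the subadditivity of $|x|^{2/3}$ and the convexity of $x^2$,
$$\sum_j\psi(\bar v_j)\le(K^{1/3}+1)\beta_0.$$
The compressor outputs $\bar v$ for the smallest successful $\beta_0$. With probability at least $2/3$ this value is at most $4\,\mathrm{OPT}$, and then $F(\bar v)\le4(K^{1/3}+1002b)\,\mathrm{OPT}$.

For $\alpha\ge10^4b$ the claim follows with $K=\min\{d,\lfloor(\alpha/8)^3\rfloor\}$. For smaller $\alpha$ the stated number of bits suffices to send the whole instance, and the solver returns the best grid point. □

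## 4 Tables

We turn to the lower bound. Fix an NP-complete language $\mathcal L$, and consider strings of large length $N$. Let $t\ge13$ be a constant, and let $Q=N^c$ for an integer constant $c$ that is chosen after $t$.

We call a quantity *small* if it is bounded by a polynomial in $N$ that does not depend on $c$. Only finitely many small quantities occur. We take $c$ so large that each is at most $Q^{1/(4t)}$.

Fix a field with between $N^3+1$ and $2N^3$ elements. The *fingerprint* $f(x)$ of $x\in\{0,1\}^N$ is the graph of the polynomial with coefficient vector $x$. It is a subset of a universe $[P]$ with $P=O(N^6)$. Two distinct fingerprints share fewer than $N$ points, so no fingerprint is covered by $N^2$ others. This is the construction of Kautz and Singleton [16].

By the Cook–Levin theorem there is a 3-CNF formula $\Psi$ whose satisfying assignments, restricted to the first $P$ variables, are exactly the indicator vectors of the sets $f(x)$ with $x\in\mathcal L\cap\{0,1\}^N$. It has $n_0$ variables and at most $n_0$ clauses, where $n_0$ is a small power of two. Put $\gamma=1/(8n_0^4)$.

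We use the following result of Guruswami, Umans and Vadhan [14, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $n_0$ over $\mathbb F_q$. For a polynomial $z$ of degree less than $n_0$ and a seed $\sigma\in\mathbb F_q$, put
$$H_\sigma(z)=\big((z^{h^i}\bmod E)(\sigma)\big)_{0\le i<r}.$$
Then every set $W$ of at most $h^r$ such polynomials satisfies $\sum_\sigma|H_\sigma(W)|\ge(q-n_0hr)|W|$.

Let $g$ be the least power of two with $g\ge n_0N/\gamma$. Take $h=g^t$, $q=g^{t+1}$, and the least $r$ with $h^r\ge4Q$. Then $r\le N$, and the maps are $\mathbb F_2$-linear because $h$ and $q$ are powers of two, see also [4]. Restricting them to $\mathbb F_2^{n_0}$, we obtain a small number of linear maps. Each has at most $q^r\le(4hQ)^{1+1/t}\le Q^{1+2/t}$ values, and
$$E_\sigma|H_\sigma(W)|\ge(1-\gamma)|W|\qquad\text{whenever }|W|\le4Q.\tag{6}$$

**Lemma 5.** *Let $Z$ be a random vector in $\mathbb F_2^{n_0}$. Suppose that for every $\sigma$ there is a set $T_\sigma$ of size at most $Q$ with $\Pr[H_\sigma(Z)\notin T_\sigma]\le\theta$. Then there are a seed $\sigma$ and a function $\mathrm{dec}$, with values in the range of $Z$, such that $\Pr[\mathrm{dec}(H_\sigma(Z))\ne Z]\le2\theta+\gamma$.*

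*Proof.* Let $W$ consist of the values $z$ of $Z$ with $H_\sigma(z)\in T_\sigma$ for at least half of the seeds. By Markov's inequality, $\Pr[Z\notin W]\le2\theta$. A subset of $W$ of size $4Q$ would have average image size at most $Q+2Q$, contradicting (6). So $|W|<4Q$.

Order $W$ by decreasing probability, and decode a hash value to its first preimage in $W$, if there is one. Let $b_k$ be the fraction of seeds for which the $k$-th element is decoded wrongly. Applying (6) to initial segments gives $b_1+\dots+b_k\le\gamma k$ for all $k$. By summation by parts, the probability that $Z$ lies in $W$ and is decoded wrongly is at most $\gamma$ on average over $\sigma$. □

For a dyadic interval $u\subseteq[n_0]$, let $z_u$ be $z$ with the coordinates outside $u$ set to zero. The *symbols* are the linear functions $z\mapsto z_i$ and $z\mapsto H_\sigma(z_u)$. For a tuple $I$ of symbols, with repetitions allowed, let $V_I$ be the vector space of its joint values. A *table* for $I$ has one real entry for each element of $V_I$.

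A *system of level $k$* consists of tables for all tuples of length at most $k$. Each table is a probability distribution, and any two agree on their common symbols. So events that involve at most $k$ symbols have well defined probabilities. Conditioning on a value of one symbol gives a system of level $k-1$.

Call $Y\subseteq[P]$ *blocking* if it meets $f(x)$ for every $x\in\mathcal L\cap\{0,1\}^N$. Adding the unit clauses $\neg z_i$, $i\in Y$, then makes $\Psi$ unsatisfiable. For a system $p$, let $\mathrm{viol}(p)$ be the sum of the violation probabilities of the clauses of this enlarged formula.

**Lemma 6.** *Let $Y$ be blocking and let $p$ be a system of level at least $5$. Then $\mathrm{viol}(p)\ge1/2$, or there is a symbol whose values of probability at most $1/Q$ have total probability at least $\gamma$.*

*Proof.* Suppose there is no such symbol. Then every symbol lies in a set of at most $Q$ values, except with probability $\gamma$.

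For each dyadic interval $u$ of length $2^k$ we construct a vector $Z_u$, supported on $u$, that is a function of a single symbol. It will satisfy
$$\Pr[X\ne X(Z_u)]\le\delta_k\quad\text{for the symbols }X=H_\sigma(z_u)\text{ and }X=z_i,\ i\in u,$$
where $\delta_0=0$ and $\delta_{k+1}=8\delta_k+3\gamma$. For $u=\{i\}$ we read $Z_u$ off the symbol $z_i$.

Let $u$ have halves $u',u''$ of length $2^k$. The vector $Z=Z_{u'}+Z_{u''}$ is a function of two symbols. Consider the table of these two symbols together with $H_\sigma(z_u)$, $H_\sigma(z_{u'})$ and $H_\sigma(z_{u''})$. In every entry the first hash is the sum of the other two. Hence the symbol $H_\sigma(z_u)$ differs from $H_\sigma(Z)$ with probability at most $2\delta_k$.

So Lemma 5 applies to $Z$ with $\theta=\gamma+2\delta_k$. Let $Z_u$ be the result of applying $\mathrm{dec}$ to the symbol $H_\sigma(z_u)$, for the seed given by that lemma. Then
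$$\Pr[Z_u\ne Z]\le2\delta_k+2(\gamma+2\delta_k)+\gamma.$$
Each symbol $X$ in the claim differs from $X(Z)$ with probability at most $2\delta_k$. A union bound in a table of four symbols completes the induction.

For $u=[n_0]$ we have $\delta_k\le8^k\gamma=n_0^3\gamma$. The assignment $Z_u$ always violates some clause of the enlarged formula, and this formula has at most $4n_0$ literals. Therefore $1\le\mathrm{viol}(p)+4n_0^4\gamma=\mathrm{viol}(p)+1/2$. □

Next we express systems by equations that tolerate small errors. For $1\le j\le t$, the unknowns of the *gadget of order $j$* are the entries of all tables of length at most $j+5$. A parity $\chi(z)=(-1)^{\langle\omega,z\rangle}$ is *visible* in $I$ if it is determined by the symbols of $I$. The visible parities are exactly the characters of $V_I$. The gadget has two kinds of equations.

- If $\chi$ is visible in both $I$ and $I'$, then $\sum_{x\in V_I}\chi(x)p_{I,x}=\sum_{x\in V_{I'}}\chi(x)p_{I',x}$.
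- For each clause of $\Psi$, the violating entry in the table of its variables is zero.

The number of tables is small, and $|V_I|\le Q^{(1+2/t)(j+5)}\le Q^{j+8}$. So there are at most $Q^{j+9}$ unknowns and equations. The single entry $p_0$ of the empty tuple is the *mass*. For $i\in[P]$, let $p_i$ be the entry of the value $1$ in the table of $z_i$. Observe that every $x\in\mathcal L\cap\{0,1\}^N$ gives a $0/1$ solution with one $1$ per table, in which $(p_1,\dots,p_P)$ is the indicator vector of $f(x)$.

**Lemma 7.** *Let $Y$ be blocking. Let $p\ge0$ satisfy the equations of the gadget of order $j$ up to an additive error $\xi$, and let $p_0\le M$. Then*
$$\sum_{i\in Y}p_i+\sum_{I,x}\min\{p_{I,x},MQ^{-j}\}\ge\gamma^jp_0-\xi Q^{O(t)}.$$

*Proof.* First let $p$ be a system of level $j+5$. Let $A_j(p)$ be the sum of all entries of size at most $Q^{-j}$ in the tables of length $j$. We claim that
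$$\mathrm{viol}(p)+A_j(p)\ge\gamma^j.\tag{7}$$
For $j=0$ we have $A_0(p)=1$. For $j\ge1$ we may assume $\mathrm{viol}(p)<1/2$, so Lemma 6 provides a symbol $X$. Condition on a value $x$ with $0<\Pr[X=x]\le1/Q$, apply (7) for $j-1$, multiply by $\Pr[X=x]$, and sum over these $x$. The violation terms sum to at most $\mathrm{viol}(p)$. The other terms become distinct entries of size at most $Q^{-j}$ in the tables $(X,I)$. This proves (7).

Now let $p$ be as in the lemma. For each parity that is visible somewhere, take its Fourier coefficient from one table and use it in all tables. By Fourier inversion, each entry changes by at most $\xi$. Then add $\xi Q^{j+8}/|V_I|$ to every entry of every table $I$. This restores nonnegativity and changes only the common mass.

The result is a nonnegative multiple of a system of level $j+5$, at $L_1$-distance $\xi Q^{O(t)}$ from $p$. In it the clauses of $\Psi$ have total violation $\xi Q^{O(t)}$. The lemma follows from (7), scaled by the mass, because the minimum is 1-Lipschitz in both arguments. □

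## 5 Packing

Fix an integer $\kappa$ with $1\le\kappa\le t-12$. We will store $T=Q^{2t-\kappa-1}$ strings in one machine with about $Q^t$ examples and features, while keeping a gap of about $Q^{\kappa/3}$.

The difficulty is that a solution may mix many strings, so that the slack of some hides the violations of others. We store the strings on the edges of a locally sparse graph. Then, up to a negligible weight, every relevant gadget sees only $N^2$ strings, and their fingerprints cannot imitate another one.

An *$(e,R)$-graph* is a bipartite multigraph with $Q^t$ left vertices and $D$ blocks of $R$ right vertices each, where
$$D=\lceil16tPN\gamma^{-t}\rceil$$
is small. Each left vertex has $e$ *slots*, and each slot has one edge into every block.

**Lemma 8.** *For $e\le R\le Q^t$ there is an $(e,R)$-graph with the following property. For every set of at most $R/e$ right vertices, each edge incident to the set can be assigned to one of its endpoints so that no vertex receives more than $N$ edges.*

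*Proof.* Choose the right endpoints independently and uniformly within the blocks. Consider a set of $k$ vertices, at most $R/e$ of them on the right. The number of edges that it spans is a sum of independent indicators with mean at most $k$. It exceeds $Nk$ with probability at most $\exp(2k-Nk)$.

For large $N$ the graph has at most $\exp(N-3)$ vertices. So the probability that some such set spans more than $Nk$ edges is at most $\sum_{k\ge1}\exp(-k)<1$. If none does, Hall's theorem with $N$ copies of each vertex gives the assignments. □

We fix such graphs. They depend only on $N$.

The *main graph* has $e=Q^{t-\kappa-1}$ and $R=Q^t$. We call its left vertices *columns* and its right vertices *rows*. Each of its $T$ slots is empty or holds a string in $\{0,1\}^N$, and the edges of a slot carry its string.

For every block of rows and every $0\le j<\kappa$ we take a separate $(1,Q^{j+2})$-graph whose left vertices are the rows of this block. We call its right vertices *buckets of scale $j$*. Each such bucket $b$ gets its own gadget $p^b$ of order $\kappa+1-j$.

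Besides the gadget entries, we have an unknown $v_0$, an unknown $s_k$ for each column $k$, and unknowns $u_a$, $g_{a,i}$, $g'_{a,i}$ for each row $a$ and each $i\in[P]$. All unknowns are required to be nonnegative. We impose the gadget equations and
$$g_{a,i}+g'_{a,i}=u_a,\qquad g_{a,i}\le\sum_{\substack{\text{edges }(k,a)\text{ carrying}\\ \text{some }x\text{ with }i\in f(x)}}s_k,\tag{8}$$
$$p^b_0=\sum_{a\text{ adjacent to }b}u_a,\qquad p^b_i=\sum_{a\text{ adjacent to }b}g_{a,i}.\tag{9}$$

Finally, we partition the unknowns into *groups* and require that every group sums to $v_0$. The groups are:

- $\{v_0\}$, and the set of all $s_k$;
- for each block of rows, its unknowns $u_a$;
- for each block of rows and each $i$, its unknowns $g_{a,i}$ and $g'_{a,i}$;
- for each block of buckets and each tuple $I$, the entries of table $I$ in all buckets of the block.

The number $G$ of groups is small. A block of buckets contributes at most $Q^{j+2}Q^{\kappa+10-j}\le Q^t$ gadget unknowns and gadget equations. So altogether we have at most $Q^{t+1}$ unknowns and at most $Q^{t+1}$ homogeneous inequalities, counting every equation twice. Their coefficients are integers of size $Q^{O(t)}$.

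Suppose some slot holds a string $x\in\mathcal L$. Then there is a $0/1$ solution with exactly one $1$ in every group. It selects the column of the slot, the $D$ rows of the slot, and the buckets adjacent to these rows. It uses the indicator vector of $f(x)$ in the rows and the gadget solution for $x$ in the buckets.

**Lemma 9.** *There is a constant $C$ with the following property. Suppose that no slot holds a string of $\mathcal L$. Let $v\ge0$ be a vector of values for the unknowns that has $v_0=1$ and violates no constraint by more than $Q^{-Ct}$. Then*
$$\mathrm{light}(v):=\sum_k\min\{v_k,Q^{-\kappa}\}\ge1/4.$$

*Proof.* Assume $\mathrm{light}(v)<1/4$. For large $C$ all accumulated constraint errors, including those from Lemma 7, are $o(1)$.

Call a row *heavy* if $u_a>Q^{-\kappa}$. The other rows have total mass $\sum u_a<1/4$. There are at most $2DQ^\kappa\le Q^{\kappa+1}$ heavy rows, so Lemma 8 assigns their edges in the main graph. Let $U_a$ be the union of the fingerprints on the edges assigned to row $a$, with $U_a=\emptyset$ if $a$ is not heavy. Put $E_a=\sum_{i\in[P]\setminus U_a}g_{a,i}$.

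By (8), only edges assigned to columns contribute to $E_a$ for a heavy row. A column $k$ receives at most $N$ edges, and each contributes at most $Ps_k$. For the other rows we use $g_{a,i}\le u_a$. Hence
$$\sum_aE_a\le PN+P/4+o(1)\le2PN.$$
We fix a block of rows in which $\sum_aE_a\le2PN/D$, and from now on consider only this block.

Its heavy rows have mass at least $1/2$. So for some $0\le j<\kappa$ the set
$$A=\{a:\ Q^{-j-1}<u_a\le2Q^{-j}\}$$
has mass at least $1/(2t)$. Let $\mathcal B$ be the set of buckets of scale $j$ that are adjacent to $A$. Then $|\mathcal B|\le2DQ^{j+1}\le Q^{j+2}$, so Lemma 8 assigns all edges incident to $\mathcal B$. Give an edge $(a,b)$ the weight $u_a$. The edges assigned to rows have total weight at most $N+o(1)$.

For $b\in\mathcal B$, let $Y_b$ be the complement in $[P]$ of the union of the sets $U_a$ over the edges $(a,b)$ assigned to $b$. This union consists of at most $N^2$ fingerprints of strings outside $\mathcal L$. Hence $Y_b$ is blocking. Splitting the sums in (9) according to the assignment gives
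$$\sum_{b\in\mathcal B}\sum_{i\in Y_b}p^b_i\le D\sum_aE_a+PN+o(1)\le3PN+o(1).\tag{10}$$

Let $\mathcal B'$ consist of the buckets in $\mathcal B$ of mass at most $Q^{1-j}$. There are at most $2DQ^{j-1}$ buckets of scale $j$ with larger mass. The edges from $A$ that are assigned to them have total weight at most $2DQ^{j-1}\cdot N\cdot2Q^{-j}=4DN/Q$. All edges from $A$ together have weight at least $D/(2t)$. By (9),
$$\sum_{b\in\mathcal B'}p^b_0\ge\frac D{2t}-N-\frac{4DN}Q-o(1)\ge\frac D{4t}.$$

Apply Lemma 7 to each $b\in\mathcal B'$ with $Y=Y_b$ and $M=Q^{1-j}$. The gadget has order $\kappa+1-j\le t$, so the threshold in the minimum is $Q^{-\kappa}$. Summing and using (10), we get
$$3PN+\mathrm{light}(v)+o(1)\ge\frac{\gamma^tD}{4t}\ge4PN.$$
This is a contradiction. □

Now we turn the constraints into examples.

**Lemma 10.** *From the graphs and the contents of the slots one can compute in polynomial time a machine with $n=m=Q^{t+2}$ and bit length $O(\log m)$ such that:*

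1. *If some slot holds a string of $\mathcal L$, then $\mathrm{OPT}\le\frac18Q^{-(\kappa-1)/3}$ and every optimum is $Q$-sparse.*
2. *Otherwise $\mathrm{OPT}>1/2$.*

*Proof.* The features are the unknowns, padded with features that are identically zero. All labels are $1$. For each constraint $\langle r,v\rangle\ge0$, including nonnegativity, we take the example $e_0+\Xi r$. Here $e_0$ is the unit vector of $v_0$, and $\Xi=Q^{O(t)}$ is a large enough integer. The remaining examples are indicator vectors of the groups, distributed as evenly as possible. There are at least $3n/4$ of them, and each group occurs at least $n/(2G)$ times.

Set $c_1=1$ and $c_2=256Q^{-\kappa}$. Then $\lambda=12Q^{-\kappa/3}\le1/(2G)$ and $\psi(1)=\lambda$.

In the first case the $0/1$ solution has loss zero and value $G\lambda\le\frac18Q^{-(\kappa-1)/3}$. For an arbitrary $v$, consider a group $J$ with sum $s$. Its indicator examples and its penalties contribute at least
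$$\lambda\Big(\max\{0,1-s\}+\sum_{k\in J}|v_k|^{2/3}\Big)\ge\lambda\big(\max\{0,1-s\}+|s|^{2/3}\big)\ge\lambda.$$
The first inequality is strict if $J$ contains two nonzero entries. So $\mathrm{OPT}=G\lambda$, and every optimum has at most one nonzero entry per group and none in the padding. As $G\le Q$, the first claim follows.

In the second case suppose that $F(v)\le1/2$. Then $|v_0|\le\lambda^{-3/2}\le Q^t$, and each hinge term is at most $n$. So no constraint is violated by more than $(n+Q^t)/\Xi$. In particular every group sums to $v_0+o(1)$. Hence $1/2\ge L(v)\ge\frac34(1-v_0)-o(1)$, and $v_0\ge1/4$.

Let $v'$ be the positive part of $v$, divided by $v_0$. For large enough $\Xi$, Lemma 9 applies to $v'$. Since $\min\{x,Q^{-\kappa}\}\le x^{2/3}Q^{-\kappa/3}$ for $x\ge0$, inequality (1) gives
$$F(v)\ge\lambda v_0^{2/3}Q^{\kappa/3}\,\mathrm{light}(v')\ge3\cdot4^{-2/3}>1.$$
This is a contradiction. □

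## 6 Incompressibility

A randomized scheme may miss a good solution, so the lemma of [7] for deterministic and co-nondeterministic conversations does not suffice. We combine the argument of [6, 8] with approximate counting.

We use the set lower bound protocol of Goldwasser and Sipser [13], amplified and with its coins fixed. It gives nondeterministic circuits of polynomial size that take a Boolean circuit and a rational number $a>0$ as input. They accept if the circuit has at least $a$ satisfying inputs, and reject if it has at most $a/2$.

**Lemma 11.** *Let $T$ be polynomially bounded in $N$ and tend to infinity. Suppose that a compressor with polynomial advice receives $T$ slots, each empty or holding a string of length $N$, and sends $o(T)$ bits in a conversation with a solver. Suppose that it then says "yes" with probability at least $2/3$ if some slot holds a string of $\mathcal L$, and never says "yes" otherwise. Then $\mathcal L\in\mathrm{coNP/poly}$.*

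*Proof.* By a constant number of repetitions we reduce the error probability to $1/100$. Let the transcript $\pi$ include the verdict. The compressor contributes $o(T)$ bits to $\pi$.

Let $U$ be a nonempty set of strings of length $N$ outside $\mathcal L$. Fill the slots with a fixed tuple from $U^T$, and then empty each slot independently with probability $1/2$. Given the past of the conversation, a message of the solver carries no information on these choices. So their mutual information with $\pi$ is $o(T)$. By independence, the information that $\pi$ has on a single choice is $o(1)$ on average. By Pinsker's inequality, the two distributions of $\pi$ with slot $i$ kept and with slot $i$ emptied have total variation distance $o(1)$ on average over $i$.

Now average over uniform tuples in $U^T$. We can fix a slot $i$ and strings for the other slots so that the following holds. Let $P_x$ be the distribution of $\pi$ when slot $i$ holds $x$ and the other slots are emptied at random. Define $P_\emptyset$ in the same way with slot $i$ empty. Then $P_x$ is within distance $1/100$ of $P_\emptyset$ for at least half of all $x\in U$. We call these strings *covered*.

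We have $P_x(\pi)=A_x(\pi)A'(\pi)$, where $A'(\pi)$ depends only on the solver. The factor $A_x(\pi)$ is the probability that the compressor sends its part of $\pi$ when it is fed the solver's part. This is the acceptance probability of a polynomial size circuit that can be built from $x$, $\pi$ and the fixed strings.

For covered $x$, the bound on the distance gives
$$P_\emptyset\{\pi:A_x(\pi)<A_\emptyset(\pi)/2\}\le2/100.$$
The distribution $P_\emptyset$ is supported on transcripts with verdict "no". For $x\in\mathcal L$ these have $P_x$-probability at most $1/100$, and so
$$P_\emptyset\{\pi:A_x(\pi)>A_\emptyset(\pi)/4\}\le4/100.$$

By Hoeffding's inequality and a union bound over $x$, there is a list of $O(N)$ transcripts in which these exceptions make up less than a third, for every covered $x$ and every $x\in\mathcal L$. We hard-wire the list and the numbers $A_\emptyset(\pi)$. On input $x$, we ask the counting circuit to certify $A_x(\pi)\ge A_\emptyset(\pi)/2$ for a majority of the list. This nondeterministic test accepts all covered strings and no string of $\mathcal L$.

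Start with the set $U$ of all strings of length $N$ outside $\mathcal L$, and repeatedly remove the covered strings. At most $N+1$ tests exhaust $U$. Their disjunction recognizes the complement of $\mathcal L$. □

The lower bound now follows from Lemmas 10 and 11. It also allows a constant additive error, as in the guarantee considered in [12].

**Theorem 12.** *Let $0\le\eta<1/3$ and $\varepsilon>0$. Suppose there is a scheme with at most $m^{2-3\eta-\varepsilon}$ bits that, with probability at least $2/3$, outputs $v$ with*
$$F(v)\le m^\eta\,\mathrm{OPT}+1/4$$
*on all instances with $n=m$, bit length $O(\log m)$ and an $m^\varepsilon$-sparse optimum. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* Put $\kappa=\lceil3\eta(t+2)\rceil+1$. Since $3\eta<1$, we can choose $t$ so large that $\kappa\le t-12$ and $\varepsilon(t+2)\ge8$. For $m=Q^{t+2}$ we then have
$$m^\eta\le Q^{(\kappa-1)/3},\qquad Q\le m^\varepsilon,\qquad T=Q^{2t-\kappa-1}\ge m^{2-3\eta}Q^{-7}\ge Q\,m^{2-3\eta-\varepsilon}.$$

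Given $T$ slots, the compressor builds the machine of Lemma 10, with the graphs as advice. It runs the scheme, which uses at most $T/Q=o(T)$ bits.

If some slot holds a string of $\mathcal L$, then the optimum is $m^\varepsilon$-sparse. So with probability at least $2/3$ the output has $F(v)\le1/8+1/4$. Otherwise every $v$ has $F(v)>1/2$. The compressor distinguishes the two outcomes by evaluating $F(v)$ to constant accuracy. Lemma 11 gives $\mathcal L\in\mathrm{coNP/poly}$. □

**Corollary 13.** *Let $0<\eta<1/3$ and $\varepsilon>0$, and consider instances with $n=m$, bit length $O(\log m)$ and an $m^{\varepsilon/9}$-sparse optimum. For large $m$, factor $m^\eta$ can be achieved with $m^{2-3\eta+\varepsilon}$ bits. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it cannot be achieved with $m^{2-3\eta-\varepsilon}$ bits.*

*Proof.* Apply Theorem 4 with $\alpha=m^\eta$, and Theorem 12 with $\varepsilon/9$ in place of $\varepsilon$. □

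## 7 Conclusions

Under the assumption $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, a sparse optimum does not make a feature selective support vector machine compressible at small loss. On square instances with short entries and sufficiently sparse optima, giving up a factor $\alpha=m^\eta$ with $0<\eta<1/3$ saves a factor $\alpha^3$ in communication, and no more, up to arbitrarily small powers of $m$.

Our lower bound covers one-shot compression, but the matching scheme uses interaction. We do not know whether a single message achieves the same trade-off. We also have not determined the exact dependence on the sparsity, or the trade-off for very unequal $n$ and $m$.
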